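# A POINTWISE CHARACTERIZATION OF $C^{1,1}$ FUNCTIONS VIA LOWER DERIVATIVES IN VARIABLE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Bednařík and Pastor proved that a function on $\mathbb R^N$ is $C^{1,1}$ near a point if its lower Dini derivatives satisfy a uniform Lipschitz inequality along all nearby segments. We show that for a continuous function it suffices to test this inequality infinitesimally, in directions which may depend on the point in an arbitrary way. One needs finite bounds in $N$ independent directions at each point and, at almost every point, directional bounds which control quadratic forms uniformly. This characterizes $C^{1,1}$ functions together with the exact Lipschitz constant of the derivative. The continuity assumption can be dropped from this statement if and only if $N\leqslant2$.

*Keywords:* $C^{1,1}$ function, $\tilde\ell$-stability, Dini derivative, contact set, Baire category

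*MSC 2020:* 26B05, 26B25, 49J52

## 1. Introduction

A function $f$ is called $\tilde\ell$-stable at $x_0\in\mathbb R^N$ if, for some $L>0$,

$$|f^\ell(z;z-y)-f^\ell(y;z-y)|\leqslant L\|z-y\|^2 \tag{1.1}$$

for all $y,z$ near $x_0$. Here

$$f^\ell(x;h)=\liminf_{t\to0+}\frac{f(x+th)-f(x)}{t},$$

and (1.1) is always understood to include the finiteness of both derivatives. Bednařík and Pastor [2, Theorem 2.1] proved that such a function is $C^{1,1}$ near $x_0$. We ask how little of (1.1) is needed for this conclusion.

In what follows, $U\subset\mathbb R^N$ is open and convex, $S$ is the Euclidean unit sphere, $B(x,r)$ is an open ball and $|Z|$ is the outer Lebesgue measure of $Z$. For a symmetric matrix $A$ we put $\|A\|=\max_{h\in S}|\langle Ah,h\rangle|$. The Fréchet derivative of $f$ is $Df$. We say that $D^2f(x)$ exists if $f(y)=Q(y)+o(\|y-x\|^2)$ for a polynomial $Q$ of degree at most two with $Q(x)=f(x)$. In that case $D^2f(x)$ is the Hessian of $Q$.

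**Definition 1.1.** Let $f\colon U\to\mathbb R$, $x\in U$ and $h\in S$. We denote by $\sigma_f(x;h)\in[0,\infty]$ the infimum of those $L>0$ for which (1.1) holds with $(y,z)=(x,x+th)$ and with $(y,z)=(x+th,x)$ whenever $|t|$ is sufficiently small. The direction $h$ is *stable at* $x$ if $\sigma_f(x;h)<\infty$. We put

$$\kappa_f(x)=\sup\{\|A\|\colon A\text{ symmetric},\ |\langle Ah,h\rangle|\leqslant\sigma_f(x;h)\text{ for all }h\in S\}.$$

Thus one of the two points in (1.1) is frozen at $x$, and the admissible range of $t$ may depend on $x$ and $h$.

Few directions are needed to estimate $\kappa_f$. For $H\subset S$ let

$$c(H)=\sup\{\|A\|\colon A\text{ symmetric},\ |\langle Ah,h\rangle|\leqslant1\text{ for all }h\in H\}.$$

This number is finite exactly when $H$ lies on no *quadric cone*, that is, in the zero set of no nonzero quadratic form. In that case $H$ spans $\mathbb R^N$ and

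$$\sigma_f(x;\cdot)\leqslant L\text{ on }H\quad\Longrightarrow\quad\kappa_f(x)\leqslant c(H)L. \tag{1.2}$$

The smallest such sets have $N(N+1)/2$ elements. One of them consists of the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$. Note also that $c(S)=1$.

**Definition 1.2.** A subset of $\mathbb R^N$ is *thin* if it can be covered by countably many closed sets of $(N-1)$-dimensional Hausdorff measure zero.

Our main result is Theorem 2.1. It says that a continuous $f$ has a $K$-Lipschitz derivative on $U$ if and only if it has $N$ independent stable directions at each point outside a thin set and $\kappa_f\leqslant K$ almost everywhere. The directions need not depend measurably on the point, and no lower bound on the angles between them is imposed.

Section 3 deals with the continuity assumption. If there is no exceptional thin set, continuity is automatic for $N\leqslant2$, but not for $N\geqslant3$. It is also automatic, for every $N$, when $\sigma_f$ is uniformly bounded on a fixed set of directions lying on no quadric cone. The theorem of [2] is the case in which this set is $S$.

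Let us mention the closest earlier results. Uniform smoothness on *all* lines has been studied for general moduli and in normed spaces by Johanis and Zajíček [10] and by Kryštof and Zajíček [11]. For *fixed* directions, the algebraic condition on $H$ goes back to de Leeuw and Mirkil [8] and Boman [3]; see also Neelon [12]. Bardi and Dragoni [1] treat semiconvexity along smooth vector fields. For $N=1$, Theorem 2.1 is a form of the theorems of Schwarz and de la Vallée Poussin on second symmetric derivatives [14, Ch. IX]. We know of no earlier characterization with arbitrarily varying directions.

In our setting a direction which is stable at $x$ need not be assumed stable at any other point of the line through $x$, so the reduction to one variable used in [2] is not available. We use instead the Alexandrov–Bakelman–Pucci contact set method [5, Ch. 3], ideas from the proofs of twice differentiability of viscosity solutions [6], [13], and Baire's theorem.

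Three known facts will be needed. As usual, $D_+$ and $D^-$ denote the lower right and the upper left Dini derivative.

**Lemma 1.1.** *Let $\varphi$ be a real function on an open interval $I$.*

(i) [2, Lemma 2.2 and the comment following it] *If $D^-\varphi$ is finite and $D_+\varphi$ is locally bounded on $I$, then $\varphi$ is continuous.*

(ii) (Dini, see [4, Ch. 4]) *If $\varphi$ is continuous, $\psi\in C^1(I)$ and $|D_+\varphi|\leqslant\psi'$, then $|\varphi(t)-\varphi(s)|\leqslant|\psi(t)-\psi(s)|$ for $s,t\in I$.*

**Lemma 1.2** [11, Theorem 3.1], cf. [7, Corollary 3.3.8]**.** *If both functions $\pm f+\frac K2\|\cdot\|^2$ are convex on $U$, then $Df$ exists and is $K$-Lipschitz on $U$.*

**Lemma 1.3** (Alexandrov, see [9, Section 6.4])**.** *If $\Gamma\colon U\to\mathbb R$ is concave, then $D^2\Gamma$ exists almost everywhere in $U$.*

## 2. Differentiability properties of functions with stable directions

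We begin with the behaviour of $f$ on a single line. Put

$$\Delta f(x;v)=f(x+v)-2f(x)+f(x-v),\qquad s_f(x;h)=\limsup_{t\to0+}\frac{|\Delta f(x;th)|}{t^2}.$$

**Lemma 2.1.** *Let $f\colon U\to\mathbb R$ be arbitrary and let $h$ be stable at $x$. Then $t\mapsto f(x+th)$ is Lipschitz near $0$, and $s_f(x;h)\leqslant\sigma_f(x;h)$.*

Proof. Let $L>\sigma_f(x;h)$. Since $f^\ell$ is positively homogeneous in the direction, Definition 1.1 gives

$$|f^\ell(x+th;\pm h)-f^\ell(x;\pm h)|\leqslant L|t|$$

for small $|t|$. Put $\varphi(t)=f(x+th)-tf^\ell(x;h)$. Near $0$ we have $|D_+\varphi(t)|\leqslant L|t|$, and $D^-\varphi(t)=-f^\ell(x+th;-h)-f^\ell(x;h)$ is finite. By Lemma 1.1 with $\psi(t)=Lt|t|/2$, the function $\varphi$ is Lipschitz near $0$ and $|\varphi(t)-\varphi(0)|\leqslant Lt^2/2$. Hence $|\Delta f(x;th)|\leqslant Lt^2$ for small $t$. □

Let $\theta>0$. Vectors $h_1,\dots,h_N\in S$ form a *$\theta$-frame* if the convex hull of $\pm h_1,\dots,\pm h_N$ contains $\overline B(0,\theta)$. Equivalently,

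$$\max_i|\langle h_i,u\rangle|\geqslant\theta\|u\|\quad\text{for all }u\in\mathbb R^N. \tag{2.1}$$

Every basis of unit vectors is a $\theta$-frame for some $\theta$, and an orthonormal basis is an $N^{-1/2}$-frame. For fixed $\theta$ the $\theta$-frames form a compact set.

For $\theta,\Lambda>0$ we write $g\in\mathcal F(\theta,\Lambda)$ on an open set $V$ if $g$ is continuous on $V$ and each $x\in V$ has a $\theta$-frame with $s_g(x;h_i)\leqslant\Lambda$ for all $i$. This class is invariant under $g\mapsto-g$. Adding a quadratic polynomial with Hessian $A$ replaces $\Lambda$ by $\Lambda+\|A\|$.

The next three lemmas adapt standard arguments for uniformly elliptic inequalities [5], [6], [13] to this class. We give direct proofs. The *concave envelope* of a continuous function $g$ on a compact convex set is the infimum of its affine majorants on that set.

**Lemma 2.2.** *Let $Z$ be a compact convex set with nonempty interior $V$. Let $g$ be continuous on $Z$ and let $g\in\mathcal F(\theta,\Lambda)$ on $V$. Suppose that $P\subset\mathbb R^N$, $C\subset V$, and that for each $p\in P$ the function $g-\langle p,\cdot\rangle$ attains its maximum over $Z$ at some point of $C$. Then*

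$$|P|\leqslant(8\Lambda\theta^{-2})^N|C|.$$

Proof. Let $\Gamma$ be the concave envelope of $g$ and put $b=8\Lambda\theta^{-2}$. Call $(x,p)$ a contact pair, and $x$ a contact point, if $x\in V$ maximizes $g-\langle p,\cdot\rangle$ over $Z$. For such a pair the function

$$d(y)=g(x)+\langle p,y-x\rangle-\Gamma(y)$$

is convex and nonnegative on $Z$. If $h_1,\dots,h_N$ is the frame at $x$, then for small $t>0$

$$d(x+th_i)+d(x-th_i)\leqslant-\Delta g(x;th_i)\leqslant2\Lambda t^2.$$

So $d\leqslant2\Lambda t^2$ at each of the points $x\pm th_i$ and, by convexity, on $\overline B(x,\theta t)$. Consequently there is $r_x>0$ such that $\overline B(x,2r_x)\subset V$ and $d\leqslant br^2$ on $\overline B(x,2r)$ for $0<r\leqslant r_x$.

Let $(x',p')$ be a contact pair with $\|x'-x\|\leqslant r$, where $0<r\leqslant r_x$. We have $\Gamma(y)\leqslant g(x')+\langle p',y-x'\rangle$ and $g(x')\leqslant g(x)+\langle p,x'-x\rangle$. Therefore $d(y)\geqslant\langle p-p',y-x'\rangle$. Maximizing over $y\in\overline B(x',r)$ we obtain

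$$\|p-p'\|\leqslant br.$$

Taking $x'=x$ and $r\to0$ shows that $p=T(x)$ is determined by $x$. Taking $r=\|x'-x\|$ shows that $\|T(x')-T(x)\|\leqslant b\|x'-x\|$ for all contact points $x'\in\overline B(x,r_x)$.

Let $C_k$ be the set of contact points $x\in C$ with $r_x\geqslant1/k$. The map $T$ is $b$-Lipschitz on every subset of $C_k$ of diameter at most $1/k$. Partitioning $\mathbb R^N$ into small cubes, we get $|T(C_k)|\leqslant b^N|C_k|\leqslant b^N|C|$. The sets $T(C_k)$ increase and cover $P$, and the lemma follows. □

**Lemma 2.3.** *Let $w\in\mathcal F(\theta,\Lambda)$ near $a$, and let the set $\{w>0\}$ have Lebesgue density zero at $a$. Then $\max\{w(y),0\}=o(\|y-a\|^2)$ as $y\to a$.*

Proof. For small $r>0$ put

$$m(r)=\max_{\overline B(a,r)}\max\{w,0\},\qquad\mu(r)=\frac{m(r)}{r^2},\qquad\eta(r)=\left(\frac{|\{w>0\}\cap B(a,r)|}{|B(a,r)|}\right)^{1/N}.$$

We claim that

$$\mu(r)\leqslant16\theta^{-2}\eta(2r)\bigl(\Lambda+8\mu(2r)\bigr). \tag{2.2}$$

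We may assume that $m(r)>0$. Choose $z\in\overline B(a,r)$ with $w(z)=m(r)$, and on $Z=\overline B(z,r)$ consider

$$g=w-m(2r)r^{-2}\|\cdot-z\|^2\in\mathcal F\bigl(\theta,\Lambda+8\mu(2r)\bigr).$$

Let $\|p\|<m(r)/r$. The function $g-\langle p,\cdot-z\rangle$ equals $m(r)$ at $z$. It is smaller than $m(r)$ at every point of $Z$ where $g\leqslant0$, in particular on $\partial Z$ and wherever $w\leqslant0$. Its maximum is therefore attained in $C=\{w>0\}\cap B(z,r)\subset B(a,2r)$. Lemma 2.2 yields

$$m(r)/r\leqslant8\theta^{-2}\bigl(\Lambda+8\mu(2r)\bigr)\cdot2r\,\eta(2r),$$

which is (2.2).

Since $\eta(r)\to0$, there is $r_0>0$ such that $\mu(r)\leqslant1+\mu(2r)/2$ for $r\leqslant r_0$. Choose $R\geqslant2$ with $\mu\leqslant R$ on $[r_0,2r_0]$. Induction over dyadic intervals gives $\mu\leqslant R$ on $(0,2r_0]$. Now (2.2) shows that $\mu(r)\to0$. □

**Lemma 2.4.** *Let $f\in\mathcal F(\theta,\Lambda)$ on an open convex set $V$, and let $K\geqslant0$. Suppose that $\|D^2f\|\leqslant K$ at almost every point at which $D^2f$ exists. Then $Df$ exists and is $K$-Lipschitz on $V$.*

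Proof. The hypotheses also hold for $-f$, so by Lemma 1.2 it suffices to show that $u=f+\frac K2\|\cdot\|^2$ is convex. Suppose it is not. Being continuous, $u$ is then not midpoint convex. After subtracting an affine function from $u$, we find $a\in V$, $e\in S$ and $\rho,\gamma>0$ such that

$$a\pm\rho e\in V,\qquad u(a\pm\rho e)=0,\qquad u(a)=3\gamma.$$

For small $\tau>0$ the cylinder

$$Z=\{a+se+v\colon|s|\leqslant\rho,\ v\perp e,\ \|v\|\leqslant\tau\}$$

lies in $V$, and $u\leqslant\gamma$ on its two bases. Put

$$g(a+se+v)=u(a+se+v)-\gamma(1-s^2/\rho^2)-R\|v\|^2,$$

with $R>0$ so large that $g\leqslant\gamma$ on $\partial Z$. Then $g\in\mathcal F(\theta,\Lambda')$ for some $\Lambda'$, and $g(a)=2\gamma$.

Let $\Gamma$ be the concave envelope of $g$ on $Z$, and let $C=\{x\in\operatorname{int}Z\colon g(x)=\Gamma(x)\}$. This set is relatively closed in $\operatorname{int}Z$. For all $p$ near $0$, the maximum of $g-\langle p,\cdot\rangle$ is attained in $\operatorname{int}Z$, and hence in $C$. Thus $|C|>0$ by Lemma 2.2.

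By Lemma 1.3 we can choose a density point $x\in C$ of $C$ at which $D^2\Gamma$ exists and which lies outside the null set excluded in the hypothesis. Let $Q$ be the second-order Taylor polynomial of $\Gamma$ at $x$. Then

$$g(y)\leqslant\Gamma(y)=Q(y)+o(\|y-x\|^2).$$

For $\varepsilon>0$, the function $w=Q-g-\varepsilon\|\cdot-x\|^2$ is nonpositive at all points of $C$ close to $x$. Lemma 2.3 applies to $w$ and gives $g\geqslant Q-2\varepsilon\|\cdot-x\|^2$ near $x$.

Hence $D^2g(x)$ exists and equals $D^2\Gamma(x)$, which is negative semidefinite. It follows that $D^2f(x)$ exists and

$$\langle D^2f(x)e,e\rangle\leqslant-K-2\gamma/\rho^2.$$

This contradicts the choice of $x$. □

We now remove the uniform constants $\theta$ and $\Lambda$.

**Theorem 2.1.** *Let $U\subset\mathbb R^N$ be open and convex, let $f\colon U\to\mathbb R$ be continuous and let $K\geqslant0$. Consider the condition*

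(S) *at each point of $U$ outside a thin set, $f$ has $N$ linearly independent stable directions.*

*The following assertions are equivalent:*

(i) *$Df$ exists and is $K$-Lipschitz on $U$;*

(ii) (S) *holds and $\kappa_f\leqslant K$ almost everywhere in $U$;*

(iii) (S) *holds and $\|D^2f\|\leqslant K$ at almost every point at which $D^2f$ exists.*

Note that (iii) does not assume that $D^2f$ exists anywhere.

Proof. If (i) holds, then $\sigma_f\leqslant K$ on $U\times S$, which gives (ii). If $D^2f(x)$ exists, then Lemma 2.1 gives

$$|\langle D^2f(x)h,h\rangle|=s_f(x;h)\leqslant\sigma_f(x;h)\quad\text{for all }h\in S.$$

Thus $\|D^2f(x)\|\leqslant\kappa_f(x)$, and (ii) implies (iii).

Assume (iii). Let $G$ be the union of all open balls in $U$ on which $Df$ exists and is $K$-Lipschitz. Then $Df$ is $K$-Lipschitz on every segment contained in $G$. So it is enough to show that $F=U\setminus G$ is empty. Suppose it is not.

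Let $F_n$ be the set of points $x$ such that $B(x,2/n)\subset U$ and, for some $1/n$-frame $h_1,\dots,h_N$,

$$|\Delta f(x;th_i)|\leqslant nt^2\quad\text{for }0<t\leqslant1/n,\ i=1,\dots,N.$$

Each $F_n$ is closed, because $f$ is continuous and the $1/n$-frames form a compact set. By (S) and Lemma 2.1, the set $U$ is covered by the sets $F_n$ together with closed sets $E_n$, $n\in\mathbb N$, of $(N-1)$-dimensional Hausdorff measure zero. Since $F$ is locally compact, Baire's theorem gives an index $n$ and an open ball $B\subset U$ such that $F\cap B$ is nonempty and is contained in $F_n$ or in $E_n$.

Suppose first that $F\cap B\subset F_n$. At the points of $G\cap B$ we have $s_f\leqslant K$ in all directions. Therefore $f\in\mathcal F(\theta,\Lambda)$ on the whole of $B$, with $\theta=\min\{1/n,N^{-1/2}\}$ and $\Lambda=\max\{n,K\}$. Lemma 2.4 gives $B\subset G$, a contradiction.

Suppose next that $F\cap B\subset E_n$, which forces $N\geqslant2$. Let $h\in S$ and $x\pm th\in B$. The orthogonal projection of $E_n$ onto $h^\perp$ is a null set in $h^\perp$. Hence there are points $x_k\to x$ such that the lines $x_k+\mathbb Rh$ miss $E_n$. For large $k$ the segment $[x_k-th,x_k+th]$ lies in $G$, so $|\Delta f(x_k;th)|\leqslant Kt^2$. By continuity, $|\Delta f(x;th)|\leqslant Kt^2$. Thus the continuous functions $\pm f+\frac K2\|\cdot\|^2$ are midpoint convex on $B$, and hence convex. Lemma 1.2 gives $B\subset G$, again a contradiction. □

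Together with (1.2), the theorem gives the following test, for which $N(N+1)/2$ directions at each point suffice.

**Corollary 2.1.** *Let $f\colon U\to\mathbb R$ be continuous and let $c,L<\infty$. Suppose that for each $x\in U$ there is a set $H(x)\subset S$ with $c(H(x))\leqslant c$ and $\sigma_f(x;h)\leqslant L$ for all $h\in H(x)$. Then $Df$ exists and is $cL$-Lipschitz on $U$.*

Remark 1. The proof shows that Theorem 2.1 remains true if stable directions and $\kappa_f$ are defined by means of the smaller quantity $s_f$ in place of $\sigma_f$.

Remark 2. The function $f(x)=|x_1|$ has $N-1$ independent stable directions at every point, and $\sigma_f(x;\cdot)\equiv0$ off a hyperplane. So in (S) one cannot replace $N$ by $N-1$. Nor can one allow all Lebesgue null sets, or even a hyperplane, as exceptional sets.

## 3. Continuity of functions with stable directions

Continuity is not assumed in [2]. We now examine when it can be omitted here. In the plane, the segments supplied by Lemma 2.1 at nearby points have to cross, and this turns out to be enough.

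**Theorem 3.1.** *Let $N\leqslant2$, $K\geqslant0$, and let $f\colon U\to\mathbb R$ be an arbitrary function. Suppose that $f$ has $N$ linearly independent stable directions at every point of $U$, and that $\kappa_f\leqslant K$ almost everywhere. Then $Df$ exists and is $K$-Lipschitz on $U$.*

Proof. By Theorem 2.1 it suffices to prove that $f$ is continuous. For $N=1$ this follows from Lemma 2.1, so let $N=2$.

Let $G$ be the largest open subset of $U$ on which $f$ is continuous. By Theorem 2.1, $Df$ exists on $G$ and is $K$-Lipschitz on every segment in $G$. Suppose that $F=U\setminus G$ is nonempty.

Let $T_n$ be the set of $y\in F$ for which there is a $1/n$-frame $h_1,h_2$ such that the segments $[y-h_i/n,y+h_i/n]$ lie in $U$ and $f$ is $n$-Lipschitz on each of them. By Lemma 2.1, $F=\bigcup_nT_n$. Baire's theorem gives $n$, $a\in F$ and $B=B(a,r)\subset U$ such that $T=T_n\cap B$ is dense in $F\cap B$. We may assume that $r\leqslant1/(4n^2)$. For each $y\in T$ we fix two such segments and call them the *arms* of $y$.

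*Step 1. The restriction of $f$ to $F\cap B$ is $M$-Lipschitz, where $M=3n^2$.*

Let $y\in T$, $z\in F\cap B$, and let $\lambda$ be a line through $z$. Apply (2.1) to a normal of $\lambda$. Since $2n\|y-z\|\leqslant1/n$, one of the arms of $y$ meets $\lambda$ at a point $y^*$ with $\|y^*-y\|\leqslant n\|y-z\|$. Hence

$$|f(y^*)-f(y)|\leqslant n^2\|y-z\|,\qquad\|y^*-z\|\leqslant2n\|y-z\|\leqslant1/n. \tag{3.1}$$

If $z\in T$, we let $\lambda$ contain an arm of $z$. Then $y^*$ lies on that arm, and $|f(y)-f(z)|\leqslant M\|y-z\|$.

For a general $z\in F\cap B$, we let $\lambda$ have a direction which is stable at $z$. Then $f|_\lambda$ is continuous at $z$, so (3.1) shows that $f(y)\to f(z)$ as $y\to z$, $y\in T$. The claim follows by density.

*Step 2. If $y\in F\cap B$ and $[x,y)\subset G$, then $f(z)\to f(y)$ as $z\to y$ along $[x,y)$.*

The derivative $Df$ is Lipschitz on $[x,y)$, so $\|Df\|\leqslant R$ there for some $R$. Let $z\in[x,y)$ and $d=\operatorname{dist}(z,F)$, so that $0<d\leqslant\|z-y\|$. If $z$ is close to $y$, then $\overline B(z,2d)\subset B$ and $B(z,d)\subset G$. By density there is $y'\in T$ with

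$$\|y'-z\|<2d,\qquad(1-n^{-2})\|y'-z\|^2<d^2.$$

By (2.1), the direction $h$ of one of the arms of $y'$ satisfies $|\langle h,z-y'\rangle|\geqslant\|z-y'\|/n$. The point $z'=y'+\langle h,z-y'\rangle h$ lies on this arm, and $\|z'-z\|<d$. Passing from $z$ through $z'$ and $y'$ to $y$, we get

$$|f(z)-f(y)|\leqslant(R+Kd)d+2nd+3M\|z-y\|,$$

which tends to zero.

*Step 3. The function $f$ is continuous on $B'=B(a,r/(5n))$.*

Let $x\in B'$, $y\in T\cap B'$ and $\delta=2n\|x-y\|$. Write $x=y+s_1h_1+s_2h_2$ in the frame at $y$. Then $|s_1|+|s_2|\leqslant n\|x-y\|$. So $x$ is the midpoint of the segment

$$J=[y+2s_1h_1,\ y+2s_2h_2]\subset\overline B(y,\delta)\subset B,$$

whose endpoints lie on the arms of $y$. Let $J_0$ be the closed set consisting of these endpoints and $J\cap F$. By Step 1 and the choice of the arms, $|f-f(y)|\leqslant M\delta$ on $J_0$.

If $x\notin J_0$, let $(y_1,y_2)\subset G$ be the component of $J\setminus J_0$ containing $x$. By Step 2, the restriction of $f$ to $[y_1,y_2]$ is continuous, and its derivative is $K$-Lipschitz on $(y_1,y_2)$. Hence $f(x)$ differs from a convex combination of $f(y_1)$ and $f(y_2)$ by at most $K\|y_1-y_2\|^2/8\leqslant K\delta^2$. In either case

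$$|f(x)-f(y)|\leqslant2nM\|x-y\|+4n^2K\|x-y\|^2.$$

By Step 1 and density, this inequality extends to all $y\in F\cap B'$. So $f$ is continuous at the points of $F\cap B'$ as well as at those of $G$.

Step 3 gives $a\in G$, a contradiction. □

For instance, with $K=0$ we see that an arbitrary function on an open convex planar set which is affine on three pairwise nonparallel open segments through each point is affine. In higher dimensions the situation is different.

**Proposition 3.1.** *For $N\geqslant3$ there is a nonconstant function $f\colon\mathbb R^N\to\{0,1\}$ which has $N$ linearly independent stable directions at every point and satisfies $\kappa_f\equiv0$.*

Proof. Let $m=N(N+1)/2$. An $m$-tuple of directions $h_j$ lies on no quadric cone exactly when the functionals $A\mapsto\langle Ah_j,h_j\rangle$ are linearly independent, and this is an open condition. So there are nonempty relatively open sets $W_1,\dots,W_m\subset S$ such that no choice of $h_j\in W_j$, $j=1,\dots,m$, lies on a quadric cone. By (1.2) it suffices to construct a nonconstant $f$ such that, for all $x$ and $j$, it is constant on a line $x+\mathbb Rh$ with $h\in W_j$.

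No $W_j$ can be covered by fewer than $\mathfrak c$ linear subspaces of dimension at most two, where $\mathfrak c$ is the cardinality of the continuum. Indeed, the open cone generated by $W_j$ contains an arc $\{v_0+sv_1+s^2v_2\colon|s|<\varepsilon\}$ with $v_0,v_1,v_2$ linearly independent. Any three points of this arc are linearly independent.

Enumerate $\mathbb R^N\times\{1,\dots,m\}$ as $(x_\alpha,j_\alpha)$, $\alpha<\mathfrak c$, and put $f(0)=0$, $f(e_1)=1$. At stage $\alpha$, the function $f$ is already defined on a set $Y_\alpha$ consisting of these two points and fewer than $\mathfrak c$ lines. If $x_\alpha\notin Y_\alpha$, put $f(x_\alpha)=0$.

The directions from $x_\alpha$ to the points of $Y_\alpha\setminus\{x_\alpha\}$ lie in fewer than $\mathfrak c$ subspaces of dimension at most two. Choose $h\in W_{j_\alpha}$ outside these subspaces and put $f=f(x_\alpha)$ on $x_\alpha+\mathbb Rh$. This does not conflict with the earlier values, and transfinite recursion completes the construction. □

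Finally we consider a fixed set of directions. The algebraic condition and the logarithmic example below are classical in type, cf. [3], [8], [12].

**Corollary 3.1.** *Let $N\geqslant1$, $H\subset S$ and $L>0$.*

(i) *Suppose that $H$ lies on no quadric cone. If an arbitrary function $f\colon U\to\mathbb R$ satisfies $\sigma_f\leqslant L$ on $U\times H$, then $Df$ exists and is $c(H)L$-Lipschitz on $U$. This constant is the best possible.*

(ii) *If $H$ lies on a quadric cone, in particular if it has fewer than $N(N+1)/2$ elements, then there is a continuous function with $\sigma_f\leqslant L$ on $\mathbb R^N\times H$ which is not $C^{1,1}$ near $0$.*

Proof. (i) Choose a basis $h_1,\dots,h_N\in H$. By the case $N=1$ of Theorem 3.1, the function $f$ has an $L$-Lipschitz derivative along each segment in $U$ parallel to some $h_i$. A function $\varphi$ on $[-\rho,\rho]$ with an $L$-Lipschitz derivative satisfies

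$$|\varphi|\leqslant\max|\varphi(\pm\rho)|+L\rho^2/2,\qquad|\varphi'|\leqslant\rho^{-1}\max|\varphi(\pm\rho)|+2L\rho.$$

Consider a parallelepiped $\Pi=\{a+\sum t_ih_i\colon|t_i|\leqslant\rho\}\subset U$. The first inequality, applied to one coordinate after another, bounds $f$ on $\Pi$ in terms of its values at the vertices. The second then shows that $f$ is Lipschitz on $\Pi$. Hence $f$ is continuous, and Corollary 2.1 applies. The functions $\frac12\langle Ax,x\rangle$ show that the constant is optimal.

(ii) Let $q$ be a nonzero quadratic form vanishing on $H$. Put $f(x)=q(x)\log\|x\|$ and $f(0)=0$. For $h\in H$ the function $f$ vanishes on $\mathbb Rh$, so $\sigma_f(0;h)=0$. For $x\ne0$ and $h\in H$,

$$\sigma_f(x;h)=|\partial_h^2f(x)|=\bigl|2\,\partial_hq(x)\,\partial_h\log\|x\|+q(x)\,\partial_h^2\log\|x\|\bigr|.$$

The last expression is homogeneous of degree zero in $x$ and continuous on $S\times S$, so it is bounded. If $u\in S$ and $q(u)\ne0$, then $\Delta f(0;tu)/t^2=2q(u)\log t$ is unbounded as $t\to0+$. A small positive multiple of $f$ has the required properties. □

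Remark 3. If (1.1) holds for all $y,z\in U$, then $\sigma_f\leqslant L$ on $U\times S$. So Corollary 3.1 (i) with $H=S$ contains [2, Theorem 2.1], with Lipschitz constant $L$ for $Df$.
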